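# THE COST OF NONMONOTONE ACCEPTANCE IN MINIMIZATION OF QUADRATICS WITH SIMPLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The nonmonotone active set method of Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos is analyzed in its published conjugate gradient implementation, in exact arithmetic, for strictly convex quadratics on a box. The leaving-face parameter and an arbitrary bound $\kappa>1$ on the condition number are fixed. Let $n\geqslant6$ be the dimension, $\sigma$ the parameter of the acceptance test, and $R\geqslant\sqrt n$ a sufficiently large bound on the ratio of the diameter of the box to its shortest edge. It is proved that the worst-case number of iterations needed to halve the objective error is $\Theta(nR/\sigma)$, against $\Theta(n)$ for the monotone counterpart. On the unit cube the first quantity is $\Theta(n^{3/2}/\sigma)$. With four variables, the number of iterations can already be exponential in the length of the data. A modified acceptance test, still nonmonotone, needs $O(n/\sigma)$ iterations.

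*Keywords*: quadratic programming, active set methods, nonmonotone methods, worst-case complexity

*MSC 2020*: 90C20, 65K05, 90C60

## 1. Introduction

Large quadratic programs with bounds on the variables are often solved by exploring faces of the feasible box with conjugate gradients, leaving them along the chopped gradient, and adding constraints by projections. See [2], [7], [8], [9]. How boldly one may project is a recurrent question in the design of these methods, and projections that may increase the objective function have performed well in experiments [5], [11].

Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [5] accept a projected point whenever it retains a fraction $\sigma$ of the decrease obtained when a face was last abandoned. They prove that the convergence results of the monotone method [2] survive this relaxation, and they report slightly better performance. They give no iteration bounds.

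For strictly convex problems, the related method of Dostál and Schöberl [8] has a rate of convergence determined by the spectrum of the Hessian. Upper bounds proportional to the dimension are known for active set methods that leave faces by gradient projection; see [3]. Exponential lower bounds for active set methods have been proved for polynomials of higher degree [6] and for convex maximization [1]. None of these results says whether the relaxation of [5] has a price on well-conditioned convex problems.

In this paper we determine that price for the two codes compared in [5]. Let $R$ bound the ratio of the diameter of the box to its shortest edge. We fix the leaving-face parameter and a bound $\kappa>1$ on the condition number, however close to 1. For $n\geqslant6$ and large $R$, halving the error takes $\Theta(nR/\sigma)$ iterations of the nonmonotone code in the worst case, and $\Theta(n)$ iterations of the monotone one. The lower bounds make no use of the freedom left in the model algorithm of [5]: every step is the one prescribed by the implementation.

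Section 2 describes the algorithms, including a nonmonotone variant whose bound does not involve $R$, and proves the upper bounds. The examples that attain the bounds for the two published codes are constructed in Section 3. Section 4 contains conclusions.

## 2. The algorithms and their upper bounds

We consider the problem

$$\text{minimize } f(x)=\tfrac12x^THx+b^Tx\ \text{ on }\ \Omega=\{x\in\mathbb R^n\mid l\leqslant x\leqslant u\},\tag{1}$$

where $l<u$ are finite and $H$ is symmetric with extreme eigenvalues $0<\mu\leqslant L$. Norms are Euclidean, $P$ is the projection to $\Omega$, and $\gamma=\min_i(u_i-l_i)$. The class $\mathcal P(n,\kappa,R)$ consists of the problems (1) with

$$L/\mu\leqslant\kappa,\qquad \|u-l\|/\gamma\leqslant R.$$

The last quotient is at least $\sqrt n$, with equality for a cube. The solution is denoted by $x^*$, and $E(x)=f(x)-f(x^*)$ is the *error*.

Put $g(x)=-\nabla f(x)$. A variable is *active* at $x\in\Omega$ if it equals one of its bounds, and *free* otherwise. The *internal gradient* $g_I(x)$ keeps the components of $g(x)$ at the free variables and is zero elsewhere. The *chopped gradient* $g_C(x)$ keeps the components at those active variables for which $g(x)_i$ points into $[l_i,u_i]$. The *projected gradient* is the orthogonal sum $g_P=g_I+g_C$.

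Versions N and M below are the nonmonotone and monotone codes of [5, Section 3]. Version S is a safeguarded form of N.

**Algorithm 2.1.** Let $\eta\in(0,1)$, $\sigma\in(0,1]$, $x^0\in\Omega$ and $c_0=f(x^0)$. While $g_P(x^k)\ne0$, compute $x^{k+1}$ as follows.

*Step 1 (leaving iteration):* If

$$\|g_C(x^k)\|>\eta\|g_P(x^k)\|,\tag{2}$$

let $x^{k+1}$ minimize $f$ over the feasible points $x^k+\lambda g_C(x^k)$, and put $c_{k+1}=f(x^k)-\sigma[f(x^k)-f(x^{k+1})]$. Otherwise go to Step 2.

*Step 2 (inner iteration):* Compute the next conjugate gradient iterate $x^k+\alpha_kd^k$ in the free variables. The process is restarted with $d^k=g_I(x^k)$ unless the previous iteration was an inner one. If all free variables remain strictly between their bounds, take this point as $x^{k+1}$ and put $c_{k+1}=c_k$. Otherwise go to Step 3.

*Step 3 (projection iteration):* Let $t_1\leqslant\alpha_k$ be the largest feasible step along $d^k$, and define

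$$t_\nu=\tfrac14(5^\nu-1)\,t_1,\qquad y^\nu=P(x^k+t_\nu d^k).$$

Put $c_{k+1}=c_k$ and $x^{k+1}=y^\nu$, where $\nu\geqslant1$ is the first index such that

- in version N: $y^{\nu+1}=y^\nu$ or $f(y^{\nu+1})>c_k$;
- in version M: $f(y^{\nu+1})\geqslant f(y^\nu)$.

In [5] the trial points are written as $y^{\nu+1}=P(y^\nu+5^\nu t_1d^k)$ with $y^0=x^k$. On a box this is the same sequence, and $y^1$ is always accepted because $f(y^1)<f(x^k)$. Observe that $t_2=6t_1$, $t_3=31t_1$ and $5t_\nu<t_{\nu+1}\leqslant6t_\nu$.

In any version, let $\hat x^{k+1}$ be the point that version M would compute from the current state, and put

$$\delta_k=f(x^k)-f(\hat x^{k+1}).$$

Thus $\hat x^{k+1}=x^{k+1}$ at leaving and inner iterations. *Version S* puts $c_{k+1}=c_k-\sigma\delta_k$ in Steps 2 and 3. In Step 3 it continues the extrapolation from $\hat x^{k+1}$ until $y^{\nu+1}=y^\nu$ or $f(y^{\nu+1})>c_{k+1}$. Demanding a decrease with respect to a reference value at every iteration is customary in nonmonotone line searches [10], [12].

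In all versions $f(x^k)\leqslant c_k$, and $c_k$ is nonincreasing. Each projection iteration adds an active variable, so at most $n$ of them can occur without a leaving iteration in between. For $x^0\neq x^*$ we measure the work by

$$T=\min\{k\mid E(x^k)\leqslant\tfrac12E(x^0)\},$$

and write $T_N$, $T_M$, $T_S$ according to the version.

For $x\in\Omega$, strong convexity gives

$$E(x)\leqslant g_P(x)^T(x^*-x)-\frac\mu2\|x^*-x\|^2\leqslant\min\Big\{\|g_P(x)\|\,\|u-l\|,\ \frac{\|g_P(x)\|^2}{2\mu}\Big\}.\tag{3}$$

The first lemma restates known estimates in terms of the error. Throughout this section the problem belongs to $\mathcal P(n,\kappa,R)$.

**Lemma 1.** *At a leaving iteration, $\delta_k\geqslant\min\{\eta/(2R),\eta^2/\kappa\}E(x^k)$. At an inner iteration, $\delta_k\geqslant\|g_I(x^k)\|^2/(2L)\geqslant(1-\eta^2)E(x^k)/\kappa$.*

*Proof.* By [5, Lemma 1], which comes from [2], a leaving iteration satisfies

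$$\delta_k\geqslant\min\Big\{\frac{\eta\gamma}2\|g_P(x^k)\|,\ \frac{\eta^2}{2L}\|g_P(x^k)\|^2\Big\}.$$

A conjugate gradient step decreases $f$ at least as much as an exact line search along $g_I(x^k)$. Moreover, $\|g_I\|^2\geqslant(1-\eta^2)\|g_P\|^2$ when (2) fails. Both assertions now follow from (3). □

The quantity $R$ appears because a leaving step can be cut short by the opposite bound of a single variable. The next lemma shows that, in this event, version M recovers the missing decrease at the following iteration.

**Lemma 2.** *If $k$ is a leaving iteration and $x^{k+1}\ne x^*$, then*

$$\delta_k+\delta_{k+1}\geqslant\frac{\eta^2}{18\kappa}E(x^k).$$

*Proof.* Write $x=x^k$, $x'=x^{k+1}=x+\lambda g_C(x)$, $\delta=\delta_k$ and $\delta'=\delta_{k+1}$. Since $\lambda$ does not exceed the unconstrained optimal step, $\delta\geqslant\lambda\|g_C(x)\|^2/2$. If $\lambda\geqslant1/L$, then (2) and (3) give $\delta\geqslant\eta^2E(x)/\kappa$. So let $\lambda<1/L$.

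A variable that is active at $x'$ either has not moved or has crossed to its opposite bound. In both cases $g(x)_i$ does not point into the box at $x'$. Hence $\|g_C(x')\|\leqslant\|g(x')-g(x)\|\leqslant L\lambda\|g_C(x)\|$, and

$$\|g_C(x')\|^2\leqslant2L\delta.\tag{4}$$

There are three possibilities for iteration $k+1$. If it is a leaving iteration, (2)–(4) give $E(x')\leqslant\kappa\delta/\eta^2$. If it is an inner iteration, Lemma 1, (3) and (4) give $E(x')\leqslant\kappa(\delta+\delta')$.

Suppose that it is a projection iteration. Its direction is $d=g_I(x')$. Put $s(t)=P(x'+td)-x'$ and $\varphi(t)=d^Ts(t)$. Let $d(t)$ be obtained from $d$ by setting to zero the components that are active at $x'+s(t)$. The function $\varphi$ is concave and nondecreasing, $\varphi(0)=0$, and

$$\|s(t)\|^2\leqslant t\varphi(t),\qquad t\|d(t)\|^2\leqslant\varphi(t).\tag{5}$$

If a free variable has reached its bound at step $t$, then $d_i(x^*_i-x'_i)\leqslant d_is_i(t)$. Estimating the middle term of (3) component by component and using (4), we obtain

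$$E(x')\leqslant\kappa\delta+\varphi(t)+\frac{\|d(t)\|^2}{2\mu}\quad\text{for all }t>0.\tag{6}$$

Let $\nu\geqslant1$ be the first index at which $t_\nu>1/(6L)$ or version M stops. If $\nu=1$, then $t_\nu$ does not exceed the optimal step along $d$ and no projection has taken place. If $\nu>1$, then $t_\nu\leqslant1/L$ and (5) applies. In either case

$$\tfrac12\varphi(t_\nu)\leqslant f(x')-f(y^\nu)\leqslant\delta'.$$

We claim that for some $t$,

$$\varphi(t)\leqslant12\delta',\qquad\|d(t)\|^2\leqslant12L\delta'.\tag{7}$$

If $t_\nu>1/(6L)$, take $t=t_\nu$ and use (5). Otherwise take $t=t_{\nu+1}\leqslant6t_\nu\leqslant1/L$. Concavity gives $\varphi(t)\leqslant12\delta'$. With $e=y^{\nu+1}-y^\nu$, the stopping test $f(y^{\nu+1})\geqslant f(y^\nu)$ yields

$$\frac{\|e\|^2}{t-t_\nu}\leqslant d^Te\leqslant e^TH\big(s(t_\nu)+\tfrac12e\big)\leqslant L\|e\|\,\|s(t)\|.$$

Here we used that $e_i$ and $s_i(t_\nu)$ are nonnegative multiples of $d_i$. Therefore $\|d(t)\|\leqslant\|e\|/(t-t_\nu)\leqslant L\|s(t)\|$, and (5) completes the proof of (7).

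By (6) and (7), $E(x')\leqslant\kappa\delta+18\kappa\delta'$. Since $E(x)=\delta+E(x')$, the assertion holds in all three cases. □

The upper bounds follow by counting.

**Theorem 1.** *Let $\omega=\min\{\eta^2/18,\,1-\eta^2\}/\kappa$. For every problem in $\mathcal P(n,\kappa,R)$ and every feasible $x^0\ne x^*$,*

$$T_N\leqslant(n+1)\Big(1+\frac{2\kappa}{1-\eta^2}\Big)\Big(1+\frac2\sigma\max\Big\{\frac{2R}\eta,\frac\kappa{\eta^2}\Big\}\Big),$$

$$T_M\leqslant(n+2)\Big(1+\frac2\omega\Big),\qquad T_S\leqslant(n+2)\Big(1+\frac2{\sigma\omega}\Big).$$

*Proof.* We consider only iterations $k<T$, for which $E(x^k)>E(x^0)/2$. Both $f(x^k)$ and $c_k$ stay in $[f(x^*),f(x^0)]$.

In version N a leaving iteration lowers $c_k$ by at least $\sigma\delta_k$. By Lemma 1, the number $K$ of these iterations is at most $(2/\sigma)\max\{2R/\eta,\kappa/\eta^2\}$. There are at most $n(K+1)$ projection iterations. So the inner iterations form at most $(n+1)(K+1)$ runs, each of length at most $2\kappa/(1-\eta^2)$ by Lemma 1. This proves the first bound.

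In a block of $n+2$ consecutive iterations, one of the first $n+1$ is a leaving or an inner iteration. By Lemmas 1 and 2, the sum of the $\delta_k$ over the block is at least $\omega E(x^0)/2$. At every iteration, version M lowers $f$ by $\delta_k$ and version S lowers $c_k$ by at least $\sigma\delta_k$. The other two bounds follow. □

## 3. Worst-case examples

Version N can discard the decrease that Lemma 2 makes available. After a short leaving step the reference value has hardly changed. The extrapolation may then pass the good trial points and stop near the mirror image of the current point. Overlong steps of this kind are a textbook failure of line searches without sufficient decrease [4, Section 6.3]. Here we must make the prescribed steps produce such a reflection again and again, while paying exactly the order of decrease that the test demands.

We begin with a small example, for the value $\eta=0.9$ used in [5].

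**Example 3.1.** Let $0<a\leqslant10^{-5}$ and $5000\sigma a\leqslant\theta\leqslant0.1$. Consider

$$f(p,v,w,z)=\tfrac12(p^2+hv^2+w^2+z^2)-\tfrac12p(w+z)$$

on $[-1,1]^2\times[-a,a]\times[-2a,2a]$, where $h\in(0.105,2/3)$ is chosen below. The eigenvalues are $h$, $1$ and $1\pm1/\sqrt2$. So the condition number is less than 17, and $x^*=0$.

Let the current point be $x=(1,v,-a,-2a)$ with $1/8\leqslant|v|\leqslant1/4$. Then $g_C=(-1-\frac32a,\,0,\,\frac12+a,\,\frac12+2a)$ and $\|g_I\|\leqslant1/6$, so (2) holds. The leaving step is cut at $\lambda=4a/(1+2a)$, where

$$p=1-\lambda(1+\tfrac32a),\qquad w=a,\qquad z=\frac{4a^2}{1+2a}.$$

The decrease is less than $7a$, so the new reference value satisfies $f(x)-7\sigma a<c<f(x)$.

At the new point $g_C=0$. The conjugate gradient step is blocked by $z$ at $t_1=(2a-z)/(p/2-z)<5a$, a number independent of $h$ and $v$. Let $\bar t$ be the first $t_\nu$ that is at least 3. Then $\bar t<18$, and we choose

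$$h=(2-\theta)/\bar t.$$

Along the projected path, $p$ reaches $-1$ at some step $t^*\in(1,3)$. The trial point for $\bar t$ is therefore $\bar y=-(1,(1-\theta)v,-a,-2a)$, and

$$f(x)-f(\bar y)=\tfrac12hv^2\theta(2-\theta)>\theta/700>7\sigma a.$$

Since $\theta<ht^*<2-\theta$, the value of $f$ at step $t^*$ is at most $f(\bar y)<c$. Also $f(y^1)<c$, and the path is affine on $[t_1,t^*]$ and on $[t^*,\bar t]$. By convexity, all trial points up to $\bar y$ are accepted. The next one has second component $\pm1$, because $5h\bar t-1>8$. Its value exceeds $f(x)$, so it is rejected.

Thus two iterations lead from $x$ to $\bar y$, and by symmetry the argument repeats. From $x^0=(1,\frac14,-a,-2a)$, where $f<0.53$, version N performs more than $1/\theta$ iterations with $f>0.49$.

For $\sigma=0.1$, as in [5], take $a=10^{-j}$ with $j\geqslant5$, and $\theta=500a$. The data are rational numbers of total length $O(j)$, and $T_N>10^j/500$. By Theorem 1, $T_M<5000$ for every $j$.

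The next theorem adds the factor $n$, allows the box to be a cube, and covers every $\eta$ and every $\kappa>1$. In the construction, each leaving iteration is followed by order $n$ reflections. They are triggered by variables of very small amplitude, which reach their bounds one at a time and so dictate $t_1$. A further group of small variables serves as a clock that tells each trigger when to move.

**Theorem 2.** *Let $\eta\in(0,1)$, $\kappa>1$ and*

$$\rho=\frac{\min\{\eta,\kappa-1\}}{10},\qquad\beta=\frac{\sqrt{1-\eta^2}}4,\qquad R_0=\frac{160}{\rho^2\beta^2}.$$

*For all $\sigma\in(0,1]$, $n\geqslant6$ and $R\geqslant\max\{\sqrt n,R_0\}$ there exist a problem in $\mathcal P(n,\kappa,R)$, with solution in the interior of $\Omega$, and a feasible $x^0\ne x^*$ such that version N satisfies*

$$E(x^k)\geqslant0.9\,E(x^0),\quad\|g_P(x^k)\|\geqslant0.9\,\|g_P(x^0)\|\qquad\text{for all }k\leqslant\frac{\rho\beta^2}{4800}\cdot\frac{nR}\sigma.$$

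*If $R=\sqrt n$, then $\Omega$ is a cube.*

*Proof.* (a) *Parameters.* Let $m$ be the largest odd integer with $5m+1\leqslant n$, so that $n\leqslant15m$. Put

$$a=\sqrt{\frac{n-1}{R^2-1}},\qquad\tau=\frac a{\sqrt m},\qquad\lambda=\frac{2\tau}{\rho+\tau},\qquad\theta=\frac{20\sigma\lambda}{\beta^2}.$$

Since $a\leqslant\sqrt n/R\leqslant1$, we have

$$\tau\leqslant\frac4R\leqslant\frac{\rho^2\beta^2}{40},\qquad\lambda\leqslant\frac{\rho\beta^2}{20},\qquad\theta\leqslant\frac{160\sigma}{\rho\beta^2R}\leqslant\rho<\frac1{10}.\tag{8}$$

The projection iterations will take steps $r_1=\dots=r_{m-1}=2$ and $r_m=2+\rho$. Define the polynomials $\pi_0=1$ and $\pi_j(s)=\prod_{i\leqslant j}(1-r_is)$. We have $\pi_m(1)=-(1+\rho)$ and $|\pi_m(1-\rho)|<1-\rho$. Hence there is $h\in(1-\rho,1)$ with $\pi_m(h)=-(1-\theta)$. As $0<2h-1<1$ and $|\pi_{m-1}(h)|\geqslant(1-\theta)/(1+\rho)$,

$$0.8<|\pi_j(h)|<1\qquad(1\leqslant j\leqslant m).\tag{9}$$

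(b) *The clock.* Choose distinct $h_1,\dots,h_m\in(1-\rho,1)$ with $\pi_m(h_i)\ne-1$. Define $q^0,\dots,q^m\in\mathbb R^m$ by

$$q^j_i=1-\frac{2\pi_j(h_i)}{1+\pi_m(h_i)}.$$

Then

$$q_i^j=q_i^{j-1}+r_jh_i(1-q_i^{j-1}),\qquad q^m=-q^0.\tag{10}$$

The vectors $q^0,\dots,q^{m-1}$ are linearly independent. Indeed, suppose that $\sum_{j<m}\varepsilon_jq^j=0$. The polynomial $\sum_{j<m}\varepsilon_j(1+\pi_m-2\pi_j)$ has degree at most $m$ and vanishes at $0,h_1,\dots,h_m$, so it is zero. Since $\deg\pi_j=j$, we get first $\sum\varepsilon_j=0$ and then $\varepsilon_j=0$ for all $j$.

It follows that $(q^0,-1),(q^0,1),\dots,(q^{m-1},1)$ is a basis of $\mathbb R^{m+1}$. We may therefore define linear forms $A_1,\dots,A_m$ by

$$A_j(q^0,-1)=\frac1\lambda-1,\qquad A_j(q^{i-1},1)=\begin{cases}-6/r_j&\text{if }i=j,\\0&\text{if }i\ne j,\end{cases}\qquad 1\leqslant i\leqslant m.\tag{11}$$

(c) *The problem.* Let $\zeta>0$ be a small number, to be fixed last. The variables are

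$$X,V,Q\in[-1,1]^m,\qquad W\in[-a,a],\qquad Z^+,Z^-\in[-\zeta^2,2-\zeta^2]^m.$$

Writing $W=aw$, $Q=\zeta q$ and $Z^\pm=\zeta^2z^\pm$, we define

$$\begin{aligned}f={}&\frac12\|X\|^2+\frac12W^2-\frac\rho{\sqrt m}W\sum_iX_i+\frac h2\|V\|^2+\frac{\zeta^2}2\sum_ih_i(q_i-w)^2\\&+\frac{\zeta^4}2\sum_j\Big[\big(z_j^+-A_j(q,w)\big)^2+\big(z_j^-+A_j(q,w)\big)^2\Big].\end{aligned}$$

Each of the remaining $n-5m-1$ variables lies in $[-1,1]$ and contributes half its square to $f$. It starts at zero and stays there.

The box satisfies $\|u-l\|/\gamma=R$, and it is a cube if $R=\sqrt n$. As $\zeta\to0$, the Hessian in the original variables tends to a matrix with eigenvalues $1$, $1\pm\rho$, $h$, $h_1,\dots,h_m$. So, for small $\zeta$, the Hessian is positive definite with $L/\mu<\kappa$ and $L<2$. The solution is the interior point $0$, and $E=f$. Every exact line search along $g_C$ or $g_I$ has unconstrained optimal step at least $1/L>1/2$.

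The problem is invariant under the *mirror map*, which changes the signs of $X,V,W,Q$ and exchanges $Z^+$ with $Z^-$.

We start with $X=(p,\dots,p)$ and $V=(v,\dots,v)$. The algorithm preserves this form by symmetry. In the coordinates $(p,v,w,q,z^\pm)$, the vector $g$ has components

$$\dot p=\rho\tau w-p,\quad\dot v=-hv,\quad\dot w=\frac{\rho p}\tau-w,\quad\dot q_i=h_i(w-q_i),\quad\dot z_j^\pm=\pm A_j(q,w)-z_j^\pm,\tag{12}$$

up to terms $O(\zeta^2)$ on bounded sets. Likewise $f/m=F+O(\zeta^2)$, where

$$F=\tfrac12(p-\rho\tau w)^2+\tfrac12(1-\rho^2)\tau^2w^2+\tfrac12hv^2.$$

In the original variables, the $X$-, $V$- and $W$-parts of $g/\sqrt m$ have limiting norms $|p-\rho\tau w|$, $h|v|$ and $|\rho p-\tau w|$. The other parts are $O(\zeta)$.

We first follow the algorithm with these limiting formulas. In the limit, $q$ has no bounds and the only bounds on $z^\pm$ are $z_j^\pm\geqslant-1$. Positive $\zeta$ is treated in (f).

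(d) *One round.* Let $S(v)$ be the state with $p=1$, $w=-1$, $q=q^0$, all $z_j^\pm=-1$, and the given $v$. We show that, if $\beta/2\leqslant|v|\leqslant\beta$, then $m+1$ iterations lead from $S(v)$ to the mirror image of $S((1-\theta)v)$.

At $S(v)$ we have $\|g_C\|^2\geqslant m$ and $\|g_I\|^2\leqslant m\beta^2$. Since $1/(1+\beta^2)>\eta^2$, (2) holds. By (11) and (12),

$$\dot p=-(1+\rho\tau),\qquad\dot w=2/\lambda,\qquad\dot z_j^+=1/\lambda,\qquad\dot z_j^-=2-1/\lambda<0.$$

So the $z_j^-$ stay active, and the leaving step is cut at $\lambda<1/2$, when $w$ reaches $1$. At this point all $z_j^+=0$ and $p=\rho\tau+B$, where

$$B=1-\lambda(1+\rho\tau)-\rho\tau,\qquad1-\rho/100<B<1-\rho\tau$$

by (8). Let $F_0$ and $F_1$ be the values of $F$ before and after this step, and let $mc$ be the new reference value. Since $F_0-F_1\leqslant\lambda[(1+\rho\tau)^2+(\rho+\tau)^2]<2\lambda$,

$$F_1\leqslant c<F_0,\qquad c>F_0-2\sigma\lambda.\tag{13}$$

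We claim that before the $j$-th subsequent iteration, $1\leqslant j\leqslant m$, the common value of the components of $V$ is $\pi_{j-1}(h)v$, all $z_i^-=-1$, and

$$p=\rho\tau+(-1)^{j-1}B,\quad w=1,\quad q=q^{j-1},\quad z_i^+=\begin{cases}-1&\text{if }i<j,\\0&\text{if }i\geqslant j.\end{cases}\tag{14}$$

This is true for $j=1$. Assume it for some $j$. The variable $p$ is free, $\|g_C\|\leqslant(\rho+\tau)\sqrt m\leqslant0.2\eta\sqrt m$, and $\|g_P\|\geqslant B\sqrt m$. Hence (2) fails strictly, and the direction is $g_I$.

By (11), $\dot z_j^+=-6/r_j$, while $\dot z_i^+=0$ for $i>j$. The variables $X$ and $V$ meet no bound for steps up to 1. Therefore $z_j^+$ alone determines the largest feasible step, $t_1=r_j/6<1/2$. Step 3 is executed, with $t_2=r_j$ and $t_3>10$. We examine the trial points $y^2$ and $y^3$.

If $j<m$, the step $t_2=2$ reverses the sign of $p-\rho\tau$. By (10), $y^2$ is the state claimed for $j+1$. By (9) its value is less than $F_1\leqslant c$, so it is accepted.

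If $j=m$, then $p=\rho\tau+B$, because $m$ is odd. The step $t_2=2+\rho$ gives $\rho\tau-(1+\rho)B<-1$, which is projected to $-1$. By (10) and the choice of $h$, $y^2$ is the mirror image of $S((1-\theta)v)$. Moreover,

$$F_0-F(y^2)=\tfrac12hv^2\theta(2-\theta)\geqslant\tfrac{0.9}8\beta^2\theta>2\sigma\lambda.$$

By (13), $F(y^2)<c$, and $y^2$ is again accepted.

In both cases $y^3$ has $|p|=1$. So the first term of $F(y^3)$ is at least the first term of $F_0$ minus $2\rho\tau$. Since $ht_3-1>8$ and $|\pi_{j-1}(h)v|>0.4\beta$, the components of $V$ at $y^3$ have modulus greater than $3\beta$. Thus

$$F(y^3)-F_0\geqslant4h\beta^2-2\rho\tau>0,$$

and $y^3$ is rejected. The new iterate is $y^2$. This proves (14) and the assertion about the round.

(e) *Repetition.* Take $x^0=S(\beta)$. We have $(1-\theta)^i\geqslant1/2$ for integers $0\leqslant i\leqslant1/(2\theta)$. By (d) and mirror invariance, more than $1/(2\theta)$ rounds are completed. By (8), the number of iterations in them exceeds

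$$\frac{m+1}{2\theta}\geqslant\frac n{15}\cdot\frac{\rho\beta^2R}{320\sigma}.$$

At all these iterates $|p-\rho\tau w|>0.99$, and the $X$-part of $g$ is retained in $g_P$. So $F>0.49$ and $\|g_P\|>0.99\sqrt m$. At $x^0$ we have $F<0.54$ and $\|g_P\|<1.05\sqrt m$. Both required inequalities hold strictly.

(f) *Positive $\zeta$.* The run just described involves finitely many decisions:

- the outcome of (2);
- the signs of the gradient at the active variables in leaving iterations;
- the variable that cuts each step;
- the variables projected at $y^2$, and the acceptance of $y^2\neq y^1$;
- the rejection of $y^3$.

Each was settled by strict inequalities. The unconstrained optimal steps entered only through the bound $1/2$, which is valid for all small $\zeta$.

Once the decisions are fixed, the variables declared active lie exactly on their bounds. The scaled iterates, trial points and reference values then depend continuously on $\zeta$ at $\zeta=0$. The bounds $|q_i|\leqslant1/\zeta$ and $z_j^\pm\leqslant2/\zeta^2-1$ are not reached for small $\zeta$. By induction on the iteration number, version N makes the same decisions for all sufficiently small $\zeta>0$, and the strict inequalities of (e) persist. □

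Finally, we show that the factor $n$ is present in the monotone code too.

**Theorem 3.** *For all $\eta\in(0,1)$, $\kappa>1$ and $n\geqslant3$ there exist a problem in $\mathcal P(n,\kappa,\sqrt n)$ and an initial point with $T_M\geqslant n/2$.*

*Proof.* Let $\rho$ be as in Theorem 2, and let $m=\lfloor(n-1)/2\rfloor$. The function

$$\psi(p,v)=p+\tfrac12(p^2+v^2)-\rho pv$$

is positive on $[0,2]\times[-1,1]$, except at the origin. Put

$$f=\sum_{i=1}^m\psi(p_i,v_i)+\tfrac12(w-\eta/4)^2,\qquad w\in[0,2].$$

If $n$ is even, add one idle variable as in Theorem 2. The eigenvalues lie in $[1-\rho,1+\rho]$.

Choose $\lambda_1>\dots>\lambda_m>0$ successively, each sufficiently small. Let $\xi_{i,i}=(p,v)$ solve

$$p=\lambda_i\,\partial_p\psi(p,v),\qquad v=6\lambda_i\,\partial_v\psi(p,v),$$

and define $\xi_{i,k}$ for $k<i$, backwards, by $\xi_{i,k}-6\lambda_k\nabla\psi(\xi_{i,k})=\xi_{i,k+1}$. For small $\lambda_1$ these linear systems are uniquely solvable and $\|\xi_{i,k}\|\leqslant C\lambda_k$, where $C$ depends only on $m$. Then $\partial_p\psi>1/2$ at all these points, so their first components are positive and they are interior. Also $\partial_v\psi(\xi_{i,i})\ne0$, since otherwise $v=0$ and $\partial_v\psi=-\rho p\neq0$.

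Start with $w=0$ and pair $i$ at $\xi_{i,1}$. Suppose that at $x^{k-1}$ the pairs $i<k$ are at the origin and the pairs $i\geqslant k$ are at $\xi_{i,k}$. Then $\|g_C\|=\eta/4$ and $\|g_I\|>1/2$, so (2) fails. Step 3 is executed with $t_1=\lambda_k$.

Between $y^1$ and $y^2$, pair $k$ moves from a nonzero point to the origin. Each pair $i>k$ moves to $\xi_{i,k+1}$ without projection, and its value decreases because $6\lambda_k\leqslant1/L$. Hence $f(y^2)<f(y^1)$.

At $y^2$ the sum of the terms $\psi$ is $O(\lambda_{k+1})$, or zero if $k=m$. At $y^3$, pair $k$ equals $(0,-25\lambda_k\partial_v\psi(\xi_{k,k}))$, and its positive value does not depend on $\lambda_{k+1},\dots,\lambda_m$. So $f(y^3)>f(y^2)$ if $\lambda_{k+1}$ is small, and $x^k=y^2$.

By induction, $w=0$ and $E(x^k)\geqslant\eta^2/32$ for all $k\leqslant m$. Since $E(x^0)=\eta^2/32+O(\lambda_1)<\eta^2/16$, we obtain $T_M\geqslant m+1\geqslant n/2$. □

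Theorems 1–3 together give the result announced in the Introduction.

**Corollary.** *Fix $\eta\in(0,1)$ and $\kappa>1$. Uniformly in $\sigma\in(0,1]$, $n\geqslant6$ and $R\geqslant\max\{\sqrt n,R_0\}$, the suprema over $\mathcal P(n,\kappa,R)$ and over initial points satisfy*

$$\sup T_N=\Theta(nR/\sigma),\qquad\sup T_M=\Theta(n),\qquad\sup T_S=O(n/\sigma).$$

The algorithms are invariant under translations and uniform scaling of the variables. Hence $\sup T_N=\Theta(n^{3/2}/\sigma)$ on $[0,1]^n$ for $n\geqslant R_0^2$.

## 4. Conclusions

The nonmonotone code of [5] shares the convergence theory of its monotone counterpart, but not its iteration bounds. For strictly convex problems of bounded condition number, in the range covered by the Corollary, the relaxed test multiplies the worst-case number of iterations needed to halve the error by a factor of exact order $R/\sigma$. The loss occurs with an interior solution and with a condition number arbitrarily close to 1.

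Its cause is that the reference value is lowered only at leaving iterations, which a single variable can make very short. For this reason the factor $R$ remains even when $\sigma=1$. Lowering the reference value at the other iterations as well, as version S does, removes this factor and still allows the objective function to increase.

The examples are finely tuned and assume exact arithmetic, so they do not conflict with the favourable experiments in [5]. The lower bounds concern the unpreconditioned conjugate gradient implementation tested there. The Cholesky and preconditioned variants, and the practical behaviour of version S, remain to be studied.
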